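# What Similarity Functions Add to Kernels: One Unlabeled Example

Claude

*Autonomous unpublished manuscript*

**Abstract.** Balcan, Blum and Srebro showed that a pairwise similarity function need not be positive semi-definite to be useful for learning, and that every large-margin kernel is useful in their sense. They also convert every good similarity function into a good kernel, but that kernel depends on the input distribution. Any gain in margin over kernels must therefore come from serving many distributions at once.

We determine this gain, for goodness in hinge loss on finite domains. At a fixed level of loss, the best margin that one list of similarity functions can guarantee for a concept class under all distributions equals, up to constant factors, the best margin of a kernel *chosen after seeing one unlabeled example*. The same holds for a single similarity function drawn at random in advance, up to a polynomial and a logarithm of the domain size. On $N$ points the gain over the best kernel is at most a factor $N^{1/4}$, and halfplanes attain this factor up to a logarithm. For fixed $d\ge2$, halfspaces in $\mathbb R^d$ need exactly $d-1$ unlabeled examples to have inverse-logarithmic margin on every finite point set, so similarity functions handle the plane but not $\mathbb R^3$. Finally, in high dimension even full knowledge of the distribution does not give all halfspaces small hinge loss at an inverse-polynomial margin.

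## 1 Introduction

A kernel is chosen before the data arrive, and it is judged by the margin that it gives to the target. Balcan, Blum and Srebro [5] proposed a broader criterion. An arbitrary bounded function $K(x,z)$ is good if the landmarks $z$ can be weighted so that a typical example is noticeably more similar to landmarks of its own class than to the others. They proved that such functions suffice for learning and that they include all large-margin kernels.

How much larger is the resulting theory? For one fixed distribution it is no larger, since the similarities to random landmarks form a feature map with essentially the same margin [5, Corollary 1]. The same authors later obtained a separation for a fixed distribution by changing the definition [6]. But a designer rarely knows the distribution, and the landmarks adapt to it automatically. The natural comparison is thus between one kernel and one similarity function, each required to work for every target in a class under every distribution.

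Features that depend freely on the distribution can be far stronger than fixed features [15], and recent work also separates distribution-free learners from fixed features [7, 19]. A similarity function adapts in a much more limited way, since each of its features sees only one landmark. In this paper we identify what that adaptation is worth.

**Our Results:** We work with the hinge-loss definition of [5] on a domain of $N$ points. We define the *$k$-example margin* $\kappa_k(C)$ of a class $C$ by letting the kernel depend on $k$ unlabeled examples (Definition 3). The case $k=0$ is the usual best margin.

- **A characterization** (Theorem 1). At hinge loss $\epsilon$, the best margin of a list of similarity functions lies between $\epsilon\kappa_1/2$ and $\kappa_1/(1-\epsilon)$. A list of length $O(\log N/\kappa_1^2)$ suffices. A single random similarity function also suffices, with high probability for each problem, at margin $\mathrm{poly}(\epsilon\kappa_1)/\log N$ (Theorem 2).
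- **The largest possible gain** (Theorem 3). Every class satisfies $\kappa_0\ge\sqrt{\kappa_1}\,N^{-1/4}$. The exponent is attained by halfplanes on a grid, where $\kappa_1=\Omega(1/\log N)$ and $\kappa_0=O(N^{-1/4})$.
- **A threshold for linear separators** (Theorems 4 and 5). For fixed $d\ge2$, halfspaces in $\mathbb R^d$ have $\kappa_{d-1}=\Omega(1/\log N)$ on every point set, while $\kappa_{d-2}=O(N^{-1/(2d)})$ on a grid. Consequently, similarity functions that are good for all halfspaces over $\{0,1\}^b$ under all distributions have margin $O(2^{-b/6})$ at constant loss.
- **A limit on all uses of unlabeled data** (Theorem 6). There is one distribution on $\{-1,1\}^d$ under which every kernel and every similarity function has hinge loss $1-o(1)$ on some halfspace, at any margin above $d^{-c\log d/(\log\log d)^6}$.

These results concern the margins that a representation can offer. They do not assert that the classes involved are hard to learn by other means.

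## 2 Background and Notation

Let $X$ be a set of $N\ge2$ points and let $C$ be a nonempty class of functions $f:X\to\{-1,1\}$. A *problem* for $C$ is a pair $(p,f)$, where $p$ is any distribution on $X$ and $f\in C$. We write $[t]_+=\max(t,0)$, and $e_x$ for the standard basis vector of a point $x$.

A *feature map* sends $X$ into the unit ball of a Euclidean space. Its kernel is $\langle\phi(x),\phi(x')\rangle$. A *similarity function* is any $K:X\times X\to[-1,1]$, not necessarily symmetric.

**Definition 1.** *A feature map $\phi$ is* **$(\epsilon,\gamma)$-kernel-good** *for $(p,f)$ if some $\beta$ with $\|\beta\|\le1$ satisfies*
$$\mathbf E_{x\sim p}\big[1-f(x)\langle\beta,\phi(x)\rangle/\gamma\big]_+\le\epsilon .$$

**Definition 2.** *A list of similarity functions $K_1,\dots,K_n$ is* **$(\epsilon,\gamma)$-good** *for $(p,f)$ if there are weights $w_j:X\to[0,1]$ such that*
$$\mathbf E_{x\sim p}\big[1-f(x)g(x)/\gamma\big]_+\le\epsilon,\qquad g(x)=\frac1n\sum_{j=1}^n\mathbf E_{z\sim p}\big[f(z)w_j(z)K_j(x,z)\big].$$
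*It is $(\epsilon,\gamma)$-good* **for $C$** *if this holds for every problem for $C$.*

For $n=1$ this is Definition 9 of [5]. For general $n$ it is the same definition on $X\times\{1,\dots,n\}$: the learner tags each landmark with a uniformly random index, which says which function to use with it. Hence the algorithm and guarantees of [5, Theorem 4] apply with no dependence on $n$.

For a fixed $p$, a good list gives a good kernel with the same parameters. Take
$$\phi(x)=\Big(\sqrt{p(z)/n}\;K_j(x,z)\Big)_{j,z},\qquad \beta=\Big(\sqrt{p(z)/n}\;f(z)w_j(z)\Big)_{j,z}.\tag{2.1}$$

## 3 Necessary and Sufficient Conditions for a Good Similarity Function

### 3.1 Kernels Chosen After a Few Examples

The largest margin of $f$ under $\phi$ is the distance from the origin to the convex hull of the points $f(x)\phi(x)$. That distance is $\min_p\|\mathbf E_{x\sim p}f(x)\phi(x)\|$. This form of the margin still makes sense when $\phi$ depends on examples drawn from $p$.

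**Definition 3.** *The* **$k$-example margin** *of $C$ is*
$$\kappa_k(C)=\max_{(\phi_z)_{z\in X^k}}\ \min_{(p,f)}\ \mathbf E_{z\sim p^k}\big\|\mathbf E_{x\sim p}\,f(x)\phi_z(x)\big\|,$$
*where each $\phi_z$ is a feature map and the minimum is over all problems for $C$.*

The maximum exists because the Gram matrices range over a compact set. The sequence $\kappa_k$ is nondecreasing, and $\phi(x)=e_x$ shows that $\kappa_0\ge N^{-1/2}$.

The number $\kappa_0$ is the best margin that one kernel gives to all of $C$. Allowing hinge loss changes little. Since $[1-t]_+\ge1-t$, a feature map that is $(\epsilon,\gamma)$-kernel-good for every problem witnesses $\kappa_0\ge(1-\epsilon)\gamma$.

### 3.2 The Characterization

**Theorem 1 (Main).** *Let $\kappa=\kappa_1(C)$.*

*(a) If some list is $(\epsilon,\gamma)$-good for $C$, then $\kappa\ge(1-\epsilon)\gamma$.*

*(b) There is a list of $2\lceil128\ln(2N)/\kappa^2\rceil$ similarity functions that is $(\epsilon,\epsilon\kappa/2)$-good for $C$, simultaneously for all $\epsilon\in(0,1)$.*

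For part (b), a landmark must replace a whole kernel by a few numbers, and correlation with the target must be upgraded to small loss. We use one lemma for each task.

**Lemma 1.** *Let $\phi$ be a feature map, $\eta>0$, and $r=\lceil8\ln(2N)/\eta^2\rceil$. There are $a_1,\dots,a_r\in\{-1,1\}^X$ such that, whenever $\|v\|_1\le1$,*
$$\frac1r\sum_{j=1}^r|\langle v,a_j\rangle|\ \ge\ \frac12\Big\|\sum_xv(x)\phi(x)\Big\|-\eta .$$

*Proof.* We use Krivine's rounding [16] (see also [2]). On the unit ball of a Euclidean space there are jointly distributed random sign functions $A,B$ such that
$$\mathbf E[A(u)B(u')]=c\langle u,u'\rangle\quad\text{for all }u,u',\qquad c=\tfrac2\pi\ln(1+\sqrt2)>\tfrac12 .$$
This is usually stated for unit vectors. Shorter vectors are padded with one new coordinate for $A$ and a different one for $B$.

Let $a(x)=A(\phi(x))$ and $m=\sum_xv(x)\phi(x)$. If $m\ne0$, then
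$$\mathbf E|\langle v,a\rangle|\ge\mathbf E\big[\langle v,a\rangle B(m/\|m\|)\big]=c\|m\|.$$
Draw independent copies $a_1,\dots,a_r$ of $a$ and independent random signs $\sigma_j$. Symmetrization, the contraction lemma and Massart's lemma [20, Chapter 26] give
$$\mathbf E\sup_{\|v\|_1\le1}\Big(\mathbf E|\langle v,a\rangle|-\frac1r\sum_j|\langle v,a_j\rangle|\Big)\le2\,\mathbf E\Big\|\frac1r\sum_j\sigma_ja_j\Big\|_\infty\le2\sqrt{\frac{2\ln(2N)}r}\le\eta .$$
Some outcome of the draw therefore has the required property. □

**Lemma 2.** *Let $A_1,\dots,A_r$ be similarity functions and $\mu>0$. Suppose that $f$ satisfies*
$$\frac1r\sum_j\mathbf E_{z\sim q}\big|\mathbf E_{x\sim q}f(x)A_j(x,z)\big|\ge\mu\qquad\text{for every distribution }q.\tag{3.1}$$
*Then the list of the $2r$ functions $\pm A_j$ is $(\epsilon,2\epsilon\mu)$-good for $(p,f)$, for every $p$ and every $\epsilon>0$.*

*Proof.* Given numbers $b_j(z)\in[-1,1]$, assign the weight $(1\pm f(z)b_j(z))/2$ to $\pm A_j$. The resulting predictor is
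$$g_b(x)=\frac1{2r}\sum_j\mathbf E_{z\sim p}\big[b_j(z)A_j(x,z)\big].$$
Write $[t]_+=\max_{0\le u\le1}ut$ and apply the minimax theorem:
$$\min_b\mathbf E_p\big[1-fg_b/\gamma\big]_+=\max_{u:X\to[0,1]}\Big(\mathbf E_pu-\frac1{2\gamma r}\sum_j\mathbf E_{z\sim p}\big|\mathbf E_{x\sim p}\,u(x)f(x)A_j(x,z)\big|\Big).$$
Fix $u$ and let $\theta=\mathbf E_pu$. If $\theta=0$, the expression in parentheses is zero. Otherwise let $q=up/\theta$. The inner expectation equals $\theta\,\mathbf E_{x\sim q}f(x)A_j(x,z)$. Also $p\ge\theta q$ pointwise, so replacing $p$ by $q$ in the outer expectation costs at most another factor $\theta$. By (3.1), the expression is at most
$$\theta-\frac{\theta^2\mu}{2\gamma}\le\frac\gamma{2\mu}.$$
Taking $\gamma=2\epsilon\mu$ completes the proof. □

*Proof of Theorem 1.* For (a), let $\phi_z(x)=(K_j(x,z))_j/\sqrt n$. Fix a problem and its predictor $g$. The bound on the hinge loss and Cauchy–Schwarz give
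$$(1-\epsilon)\gamma\le\mathbf E_p[fg]\le\mathbf E_{z\sim p}\frac1n\sum_j\big|\mathbf E_{x\sim p}f(x)K_j(x,z)\big|\le\mathbf E_{z\sim p}\|\mathbf E_p f\phi_z\|.\tag{3.2}$$

For (b), let $(\phi_z)$ attain $\kappa$. Apply Lemma 1 to each $\phi_z$ with $\eta=\kappa/4$, and let $A_j(\cdot,z)$ be the $j$th sign vector obtained. Taking $v=fq$ in that lemma and averaging over $z\sim q$ gives (3.1), for every $f\in C$, with $\mu=\kappa/2-\kappa/4=\kappa/4$. Now apply Lemma 2. □

### 3.3 Extensions

**A Single Similarity Function:** The random tags can be drawn once, before the problem is known. Points of large probability then need separate care, because each receives only one tag.

**Theorem 2.** *Let $\kappa=\kappa_1(C)$ and $\epsilon,\delta\in(0,1)$. There is a distribution over similarity functions $K$ such that, for each problem for $C$, with probability at least $1-\delta$ the single function $K$ is $(\epsilon,\gamma)$-good, where*
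$$\gamma=\frac{\epsilon^{11}\kappa^4}{2^{20}\ln(2N/\delta)}.$$
*Conversely, if such a distribution exists for any value of $\gamma$, then $\kappa\ge(1-\delta)(1-\epsilon)\gamma$.*

*Proof.* See Appendix A. □

**Several Examples per Feature:** For every $k\ge1$, the number $\kappa_k$ can be used as a margin for learning. Let $(\phi_z)$ attain it, and consider the predictors $\mathbf E_{z\sim p^k}\langle\beta_z,\phi_z(x)\rangle$ with all $\|\beta_z\|\le1$. Since $p^k\ge\theta^kq^k$, the argument of Lemma 2 bounds their least hinge loss by $\max_\theta(\theta-\theta^{k+1}\kappa_k/\gamma)$. This is at most $\epsilon$ for $\gamma=\epsilon^k\kappa_k$. So the kernel $\mathbf E_{z\sim p^k}\langle\phi_z(x),\phi_z(x')\rangle$, which uses no labels, is $(\epsilon,\epsilon^k\kappa_k)$-kernel-good.

## 4 The Gap Between Kernels and Similarity Functions

By Theorem 1, comparing the two theories amounts to comparing $\kappa_0$ with $\kappa_1$. We first bound the price of removing the distribution from the conversion (2.1).

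**Theorem 3 (A good similarity function yields one kernel for all distributions).** *Every class on $N$ points satisfies $\kappa_0\ge\sqrt{\kappa_1}\,N^{-1/4}$. In particular, $\kappa_1\le N^{1/4}\kappa_0$.*

We then turn to linear separators. For a finite $X\subset\mathbb R^d$, let $\mathcal H(X)$ consist of the functions that are $+1$ exactly where some affine function is positive.

**Theorem 4 ($d-1$ examples suffice).** *For $d\ge2$ and every set $X$ of $N$ points in $\mathbb R^d$,*
$$\kappa_{d-1}(\mathcal H(X))\ge2^{-O(d)}/\log N.$$

**Theorem 5 ($d-2$ examples do not).** *For $d\ge2$, let $X=\{1,\dots,M\}^{d-1}\times\{-dM,\dots,dM+1\}$. Then*
$$\kappa_{d-2}(\mathcal H(X))=O_d(M^{-1/2})=O_d(N^{-1/(2d)}).$$

The cases $d=2$ and $d=3$ locate the boundary of the theory.

**Corollary 1.** *(a) For halfplanes on any $N$ points, a list of $O(\log^3N)$ similarity functions is $(\epsilon,\Omega(\epsilon/\log N))$-good under every distribution. On the grid of Theorem 5, a kernel that is $(\frac12,\gamma)$-kernel-good for every problem has $\gamma=O(N^{-1/4})$.*

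*(b) A list of any length that is $(\frac12,\gamma)$-good for halfspaces on the grid in $\mathbb R^3$ has $\gamma=O(N^{-1/6})$. A list that is $(\frac12,\gamma)$-good for $\mathcal H(\{0,1\}^b)$ has $\gamma=O(2^{-b/6})$.*

*Proof.* Combine Theorems 1, 4 and 5. For the last claim, translate the three-dimensional grid and write its coordinates in binary, using $b=3\log_2M+O(1)$ bits. The coordinates are affine functions of the bits, so each problem on the grid becomes a problem for $\mathcal H(\{0,1\}^b)$. □

### 4.1 Proof of Theorem 3

Let $(\phi_z)_{z\in X}$ attain $\kappa_1$, and define the feature map
$$\Phi(x)=\frac1{\sqrt2}\Big(e_x,\ \big(\phi_z(x)/\sqrt N\big)_{z\in X}\Big).$$
Its first part handles concentrated distributions. Its second part uses uniform landmarks, which handle spread-out distributions.

Fix a problem and put $m_z=\mathbf E_pf\phi_z$. By Cauchy–Schwarz and the inequality of arithmetic and geometric means,
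$$\kappa_1\le\sum_zp(z)\|m_z\|\le\|p\|_2\Big(\sum_z\|m_z\|^2\Big)^{1/2}\le\frac{\sqrt N}2\Big(\|p\|_2^2+\frac1N\sum_z\|m_z\|^2\Big)=\sqrt N\,\|\mathbf E_pf\Phi\|^2 .$$
Minimizing over problems gives $\kappa_0^2\ge\kappa_1/\sqrt N$. The second claim follows because $\kappa_1\le1$. □

### 4.2 Proof of Theorem 4

The hyperplanes through $d-1$ points form a one-parameter family, which a kernel can represent with margin $\Omega(1/\log N)$. We show that for random points, this family often contains an accurate hyperplane.

Every function in $\mathcal H(X)$ has a strict separator, and there are finitely many such functions. We may therefore perturb $X$, without losing any of them, so that any $d+1$ or fewer points are affinely independent.

**The feature maps.** Let $z$ consist of $d-1$ distinct points. Project along their affine hull onto a plane, sending the hull to the origin. All other points of $X$ go to nonzero vectors, and we sort them by angle. Let $L=\lceil\log_2N\rceil+1$, and define
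$$\phi'_z(x)=\big(\mathbf 1_I(x)\big)_I\big/\sqrt L,$$
where $I$ ranges over the dyadic intervals of this order. Put $\phi'_z(x)=0$ if $x$ occurs in $z$ or if $z$ has repetitions. Finally let $\phi_z(x)=(e_x,\phi'_z(x))/\sqrt2$.

Fix a problem $(p,f)$ and let $m=30d$. If some point has probability above $1/m^2$, then $\|\mathbf E_pf\phi_z\|\ge1/(\sqrt2m^2)$ for every $z$, and we are done. Assume from now on that no point does.

**Random points define accurate hyperplanes.** Call a $d$-tuple of distinct points *accurate* if the hyperplane through it can be oriented so that mass at most $1/4$ lies strictly on the wrong side. We use a sample compression argument [13].

Draw $x_1,\dots,x_m$ from $p$. They are distinct with probability at least $1/2$. In that case the affine functions $a$ with $f(x_i)a(x_i)\ge0$ for all $i$ form a nonzero pointed cone in $\mathbb R^{d+1}$. An extreme ray of this cone vanishes at $d$ of the sample points and puts no sample point strictly on the wrong side.

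For a fixed set of $d$ indices and a fixed orientation, the probability that the tuple is inaccurate and yet no other sample point is strictly on the wrong side is at most $(3/4)^{m-d}$. Moreover,
$$2\binom md(3/4)^{m-d}\le2\big(30e\,(3/4)^{29}\big)^d<\tfrac14 .$$
So with probability at least $1/4$, some $d$ of the sample points are accurate. By symmetry, a tuple drawn from $p^d$ is accurate with probability at least $1/\big(4\binom md\big)\ge82^{-d}/4$. With at least this probability, $z\sim p^{d-1}$ can be extended to an accurate tuple.

**The margin for such a $z$.** Let $h:X\to\{-1,0,1\}$ be the sign function of the accurate hyperplane. It vanishes on $d$ points, so
$$\mathbf E_p[fh]\ge\tfrac12-d/m^2\ge\tfrac14 .$$
Each of the sets $\{h=1\}$ and $\{h=-1\}$ consists of at most two intervals of the angular order. Each interval is a disjoint union of at most $2L$ dyadic intervals. Hence $h(x)=\sqrt L\langle\beta,\phi'_z(x)\rangle$ with $\|\beta\|\le\sqrt{8L}$, which gives $\|\mathbf E_pf\phi'_z\|\ge1/(12L)$. Therefore
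$$\mathbf E_z\|\mathbf E_pf\phi_z\|\ge\frac{82^{-d}}{48\sqrt2\,L}.\qquad\Box$$

### 4.3 Proof of Theorem 5: Tightness

We construct a random problem in which $d$ unlabeled examples say almost nothing about whether two of them share a label. Implicit constants depend only on $d$.

Fix a smooth probability density $\rho_0$ on $\mathbb R^d$ supported in $[-1,1]^d$. Draw $\alpha$ from the density $\rho(\alpha)=M^{-d}\rho_0(\alpha/M)$, and set
$$a_\alpha(u)=\big\langle\alpha,(1,u/M)\big\rangle,\qquad u\in\mathbb R^{d-1}.$$
The target labels $(u,t)$ positive exactly when $t>a_\alpha(u)$. To draw an example, choose $u\in\{1,\dots,M\}^{d-1}$ and $b\in\{0,1\}$ uniformly, and output $x=(u,\lfloor a_\alpha(u)\rfloor+b)$. This point lies in $X$, and its label is $y=2b-1$.

Let $(\phi_z)$ attain $\kappa_{d-2}$. Draw $\alpha$, then draw $d$ independent examples $(x_i,y_i)$, and put $z=(x_1,\dots,x_{d-2})$. Jensen's inequality gives
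$$\kappa_{d-2}^2\le\mathbf E_\alpha\mathbf E_z\|\mathbf E_pf\phi_z\|^2=\mathbf E\big[y_{d-1}y_d\,\Theta\big],\qquad\Theta=\langle\phi_z(x_{d-1}),\phi_z(x_d)\rangle .\tag{4.1}$$
We use only that $\Theta$ is a function of $x_1,\dots,x_d$ with $|\Theta|\le1$.

A unit vector in $\mathbb R^{d-1}$ has a coordinate of magnitude at least $1/\sqrt d$. Conditioning on the other coordinates of $u$ shows that, for any proper affine subspace $\Pi$,
$$\Pr_u[\operatorname{dist}(u,\Pi)\le s]\le(2\sqrt d\,s+1)/M.\tag{4.2}$$
In particular, $u_1,\dots,u_d$ are affinely dependent with probability at most $d/M$.

Condition on affinely independent $u_1,\dots,u_d$. Let $\lambda_i\in\mathbb R^d$ satisfy $a_{\lambda_i}(u_j)=\mathbf 1[i=j]$, and let $H_i$ be the distance from $u_i$ to the affine hull of the other points. The function $a_{\lambda_i}$ has gradient of norm $1/H_i$, and its value at the origin is $O(M/H_i)$. Hence $\|\lambda_i\|=O(M/H_i)$.

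The last coordinate of $x_j$ is
$$\lfloor a_\alpha(u_j)\rfloor+b_j=\big\lfloor a_{\alpha+\sum_ib_i\lambda_i}(u_j)\big\rfloor .$$
Thus changing the labels has the same effect on the points as shifting the hyperplane. So $\Theta$ is a fixed function of $\alpha+\sum_ib_i\lambda_i$, bounded by one, and a change of variables gives
$$\big|\mathbf E[y_{d-1}y_d\Theta\mid u_1,\dots,u_d]\big|\le\int\Big|\mathbf E_b\Big[y_{d-1}y_d\,\rho\Big(\alpha-\sum_ib_i\lambda_i\Big)\Big]\Big|\,d\alpha .$$
Averaging over $b_{d-1}$ and $b_d$ produces one quarter of a second difference of $\rho$, with steps $\lambda_{d-1}$ and $\lambda_d$. Its $L^1$ norm is at most
$$\|\lambda_{d-1}\|\,\|\lambda_d\|\int\|\nabla^2\rho\|=O\Big(\frac{\|\lambda_{d-1}\|\,\|\lambda_d\|}{M^2}\Big)=O\Big(\frac1{H_{d-1}H_d}\Big).$$
The conditional expectation is also at most one in absolute value. It is therefore at most a constant times $\min(1,H_{d-1}^{-2})+\min(1,H_d^{-2})$. By (4.2),
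$$\mathbf E\min(1,H_i^{-2})\le\int_0^1\Pr[H_i\le s^{-1/2}]\,ds\le(4\sqrt d+1)/M .$$
Substituting into (4.1) yields $\kappa_{d-2}^2=O(1/M)$. □

**Note:** Over a finite field, Theorem 3 is tight without the logarithm. Let $X=\mathbb F_q^2$, and let each target be positive exactly on one line. Use $\phi_z(x)=(1,e_x,e_{\mathrm{line}(z,x)})/\sqrt3$, with last part zero when $x=z$. If $|\mathbf E_pf|\ge1/3$, the first coordinate gives a constant margin. Otherwise the target line has mass above $1/3$. For $z$ on that line, the coordinates of $\mathbf E_pf\phi_z$ indexed by $z$ and by the line sum to this mass divided by $\sqrt3$. Hence $\kappa_1=\Omega(1)$.

For the other direction, choose a uniformly random line. Let $p$ spread half its mass uniformly on the line and half uniformly off it, and put $v=fp$. By symmetry the off-diagonal entries of $\mathbf E[vv^{\mathsf T}]$ are equal, and its rows sum to zero. Its absolute entries thus sum to $2\|v\|_2^2\le1/q$. As in (4.1), $\kappa_0\le q^{-1/2}=N^{-1/4}$.

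## 5 Known Distributions

Theorem 4 suggests that enough unlabeled data might give every linear separator a large margin. Forster's change of basis [14] points the same way: for points in general position, it gives all halfspaces inverse-polynomial *correlation* with linear features. In high dimension this cannot be upgraded to small loss.

**Theorem 6.** *There is a constant $c>0$ such that, for every large $d$, some distribution $p$ on $\{-1,1\}^d$ has the following property. For every feature map there is a halfspace $f$ such that, if the map is $(\epsilon,\gamma)$-kernel-good for $(p,f)$ and*
$$\gamma\ge\exp\big(-c\,(\log d)^2/(\log\log d)^6\big),$$
*then $\epsilon\ge1-o(1)$, where $o(1)$ depends only on $d$. The same holds for every list of similarity functions.*

By (2.1), it suffices to treat feature maps. The construction combines several known ideas. Low-degree threshold functions approximate parity [4], a fact Daniely [11] used for noisy halfspaces. Alternating decision lists force large weights [8, 22], and pattern matrices turn high degree into small correlation with every feature map [21]. The additional requirement here is a dual witness that almost coincides with the target under the uniform distribution, so that the hard distribution does not depend on the target.

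### 5.1 The Target

Let $\ell$ be a large integer, and set
$$R=\sqrt\ell\ln\ell,\qquad T=\lceil\sqrt\ell\,\rceil,\qquad b=\lceil2\log_2\ell\rceil .$$
A *block* consists of $\ell$ variables in $\{-1,1\}$, with sum $s$ and product $\chi$. Note that $s$ determines $\chi$. Call the block *odd* if $\chi=-1$, and *quiet* if $\chi=1$ and $|s|\le R$.

There are $T$ levels on disjoint variables. Level $1$ has $b_1=1$ block, and each level $i\ge2$ has $b_i=b$ blocks. Let $m\le Tb\ell$ be the total number of variables. A level *fires* if none of its blocks is quiet. Define $F=(-1)^i$, where $i$ is the highest level that fires, and $i=0$ if none does.

For a block, consider $\prod_j(s-j)^2$, where $j$ ranges over the sums of quiet blocks. This is a nonnegative integer-valued polynomial of degree $O(R)$ that vanishes exactly when the block is quiet. Let $G_i$ be the product of these polynomials over the blocks of level $i$. For large enough $\Lambda$,
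$$F=\operatorname{sign}\Big(\tfrac12+\sum_{i=1}^T(-\Lambda)^iG_i\Big).$$
So $F$ is the sign of a polynomial of degree $\Delta=O(\sqrt\ell\log^2\ell)$.

### 5.2 A Dense Witness

Expectations and Fourier coefficients below are under the uniform distribution.

**Lemma 3.** *For large $\ell$ there is $\psi:\{-1,1\}^m\to[-1,1]$ such that $\psi F=|\psi|$, $\ \mathbf E|\psi|=1-o(1)$, and $|\hat\psi(S)|\le2^{-\ell/4}$ whenever $|S|<\ell/2$.*

*Proof.* We first choose a polynomial $\omega(s)$ of degree at most $\ell/2$, with values in $[0,1]$ on $[-\ell,\ell]$, such that
$$\omega\ge1-\eta\ \text{ for }|s|\le R/2,\qquad\omega\le\eta\ \text{ for }|s|\ge R,\qquad\eta=e^{-\Omega(R)}.$$
Jackson's theorem gives such a polynomial with $\eta=1/3$ and degree $O(\ell/R)$. Compose it with the polynomial that maps a coin's bias to the probability of a majority of heads in $c'R$ tosses. For a small constant $c'$ the degree is at most $\ell/2$, and Hoeffding's inequality gives the stated $\eta$.

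Write $U\equiv V$ if $U$ and $V$ have the same Fourier coefficients on all sets of size below $\ell/2$. This relation is preserved under multiplication by a function of other variables. On one block $\chi\omega\equiv0$, and so $\omega\equiv2\omega\,\mathbf 1[\text{odd}]$.

Let $W_i$ be the product of $\omega$ over the blocks of level $i$. Define the nonnegative functions
$$\begin{aligned}A_i&=W_i\,\mathbf 1[\text{level $i$ does not fire}],\\ B_i&=(2^{b_i}-1)\,W_i\,\mathbf 1[\text{all its blocks are odd}],\\ D_i&=W_i\,\mathbf 1[\text{level $i$ fires and not all its blocks are odd}].\end{aligned}$$
Replacing one block at a time gives $W_i\equiv2^{b_i}W_i\mathbf 1[\text{all odd}]$. Subtracting $W_i\mathbf 1[\text{all odd}]$ from both sides, we get
$$A_i+D_i\equiv B_i.\tag{5.1}$$
On the support of $D_i$, some block is neither odd nor quiet, so it has $|s|>R$. Hence $D_i\le\eta$.

Now set
$$\psi=A_1\cdots A_T+\sum_{i=1}^T(-1)^i\,D_1\cdots D_{i-1}\,B_i\,A_{i+1}\cdots A_T .$$
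The first term is supported where no level fires. Term $i$ of the sum is supported where $i$ is the highest level that fires. So the supports are disjoint and $\psi F=|\psi|$. The first term and the term $i=1$ are at most one in absolute value, and the others are at most $2^b\eta\le1$.

Put $Q_i=D_1\cdots D_iA_{i+1}\cdots A_T$. By (5.1), the sum telescopes:
$$\psi\equiv Q_0+\sum_{i=1}^T(-1)^i(Q_{i-1}+Q_i)=(-1)^TQ_T .$$
Since $Q_T\le\eta^T=e^{-\Omega(\ell\log\ell)}$, the bound on the Fourier coefficients follows.

Finally, each block has $|s|>R/2$ with probability at most $2e^{-(\ln\ell)^2/8}$. Each block is therefore quiet with probability at least $1/3$, so some level $i\ge2$ fires with probability at most $T(2/3)^b=o(1)$. Thus, with probability $1-o(1)$, all blocks have $|s|\le R/2$ and no level above the first fires. On this event
$$|\psi|=W_1\cdots W_T\ge(1-\eta)^{Tb}=1-o(1).\qquad\Box$$

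### 5.3 Proof of Theorem 6

Let $x$ be uniform on $\{-1,1\}^{m\times2}$. For $h=(\sigma,\zeta)\in\{1,2\}^m\times\{-1,1\}^m$, put
$$x_h=(\zeta_i\,x_{i,\sigma_i})_{i\le m},\qquad f_h(x)=F(x_h),\qquad\psi_h(x)=\psi(x_h).$$
Represent $x$ by the vector of all its monomials of degree at most $\Delta$. Every $f_h$ is a halfspace in this representation, whose dimension is $\exp(O(\sqrt\ell\log^3\ell))$. Given $d$, we can choose $\ell=\Theta((\log d)^2/(\log\log d)^6)$ so that this dimension is at most $d$. Pad with constant coordinates, and let $p$ be the resulting distribution.

Let $\phi$ be any feature map, viewed as a function of $x$, with vector-valued Fourier coefficients $\hat\phi(U)$. Parseval's identity gives $\sum_U\|\hat\phi(U)\|^2\le1$. With $S_\sigma=\{(i,\sigma_i):i\in S\}$, we have
$$\mathbf E_x[\psi_h\phi]=\sum_S\hat\psi(S)\Big(\prod_{i\in S}\zeta_i\Big)\hat\phi(S_\sigma).$$
Choose $h$ uniformly and expand the squared norm. Averaging over $\zeta$ removes the cross terms. A given set $U$ can equal $S_\sigma$ for only one $S$, and then does so with probability at most $2^{-|S|}$. By Lemma 3,
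$$\mathbf E_h\|\mathbf E_x\psi_h\phi\|^2\le\max_S\,2^{-|S|}\hat\psi(S)^2\le2^{-\ell/2}.$$
Fix $h$ with $\|\mathbf E_x\psi_h\phi\|\le2^{-\ell/4}$. For every $\beta$ with $\|\beta\|\le1$,
$$\mathbf E\big[1-f_h\langle\beta,\phi\rangle/\gamma\big]_+\ \ge\ \mathbf E\Big[|\psi_h|\big(1-f_h\langle\beta,\phi\rangle/\gamma\big)\Big]\ \ge\ \mathbf E|\psi|-2^{-\ell/4}/\gamma .$$
This is $1-o(1)$ for all $\gamma\ge2^{-\ell/8}$, which proves the theorem. □

## 6 Conclusions

In hinge loss, lists of similarity functions have the power of a kernel that may first look at one unlabeled example. That example can raise the margin by a factor of order $N^{1/4}$ and no more. It is enough to give halfplanes an inverse-logarithmic margin, and each further dimension requires one further example.

Three questions remain open here. First, our constructions use a short list of functions or one random function. Our impossibility results cover a single deterministic function, but we do not know whether such a function can match $\kappa_1$, up to polynomial and logarithmic factors, under all distributions at once.

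Second, our impossibility results are for hinge loss. They do not cover the margin-violation definition of [5], where lower bounds are much harder; see [3] for recent progress on parities.

Third, we give no upper bound matching Theorem 6. It would be valuable to know whether every distribution admits a kernel with quasi-polynomial inverse margin for all halfspaces at constant loss.

**Related Work:** Linial and Shraibman [17] used Grothendieck's inequality to relate margin to discrepancy, and Lemma 1 applies the same idea one landmark at a time. Lemma 2 plays the role of the duality argument in [5, Theorem 8], without assuming positive semi-definiteness. Kamath, Montasser and Srebro [15] study the two extremes of our scale, in which the features know nothing or everything about the distribution. Feldman and Ghazi [12] prove a related hierarchy for statistical queries on tuples of examples, using hyperplanes over finite fields.

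Polynomially small kernel margins in constant dimension were established by Hatami, Hosseini and Lovett [18]. For halfplanes, Ahmed, Cheung, Hatami and Sareen [1] obtained the exponent $1/6$ and observed that it cannot exceed $1/4$. Taking differences across random hyperplanes, as in Section 4.3, is a technique from geometric discrepancy [9, 10].

## A A Single Similarity Function

*Proof of Theorem 2.* For the converse, regard $\phi_z(x)=K(x,z)$ as a vector in $L^2$ of the randomness of $K$. These finitely many vectors have norm at most one. For each problem, the first two inequalities of (3.2) give
$$\mathbf E_z\|\mathbf E_pf\phi_z\|\ge\mathbf E_K\mathbf E_z\big|\mathbf E_xf(x)K(x,z)\big|\ge(1-\delta)(1-\epsilon)\gamma .$$

For the construction, let $K_1,\dots,K_n$ be the list of Theorem 1(b), and set
$$\gamma_0=\frac{\epsilon^2\kappa}8,\qquad\xi=\frac{\epsilon\gamma_0}4,\qquad\tau=\frac{\xi^2}{2\ln(2N/\delta)},\qquad\eta=\frac{\xi\tau}2 .$$
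The margin in the theorem is $\gamma=\eta\gamma_0$. Draw independent uniform indices $j(z)$ for $z\in X$, and define
$$K(z,z)=1,\qquad K(x,z)=\eta\,K_{j(z)}(x,z)\quad\text{for }x\ne z.$$

Fix a problem $(p,f)$. Call $z$ *heavy* if $p(z)\ge\tau$, and let $L$ be the set of the remaining, *light*, points. We first choose weights $w_j:L\to[0,1]$ such that
$$\sum_{x\in L}p(x)\big[1-f(x)\bar g(x)/\gamma_0\big]_+\le\frac\epsilon2,\qquad\bar g(x)=\frac1n\sum_j\sum_{z\in L}p(z)f(z)w_j(z)K_j(x,z).\tag{A.1}$$
If $p(L)<\epsilon/2$, zero weights do this. Otherwise, the list is $(\epsilon/2,\epsilon\kappa/4)$-good for $p$ conditioned on $L$, and we multiply its weights by $\epsilon/(2p(L))\le1$.

For the function $K$, give a light point $z$ the weight $w_{j(z)}(z)$, and give a heavy point the weight $2\eta/p(z)\le\xi\le1$. Let $g$ be the resulting predictor, and put
$$\hat g(x)=\sum_{z\in L}p(z)f(z)w_{j(z)}(z)K_{j(z)}(x,z).$$
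This is a sum of independent terms with total mean $\bar g(x)$. The term for $z$ lies in $[-p(z),p(z)]$, and $\sum_{z\in L}p(z)^2\le\tau$. By Hoeffding's inequality and a union bound, $|\hat g-\bar g|\le\xi$ on all of $X$ with probability at least $1-2Ne^{-\xi^2/(2\tau)}=1-\delta$. Assume that this event holds.

If $x$ is heavy, its own term contributes $2\eta$ to $f(x)g(x)$, and all other terms together contribute at least $-\eta$. Its margin is at least $\eta\ge\gamma$, so it has no loss.

If $x$ is light, the at most $1/\tau$ heavy landmarks contribute at least $-2\eta^2/\tau=-\eta\xi$. Setting the diagonal entry to one only increases the margin of $x$. Hence
$$f(x)g(x)\ge\eta\big(f(x)\hat g(x)-\xi\big)\ge\eta\big(f(x)\bar g(x)-2\xi\big).$$
The hinge loss of $x$ at margin $\eta\gamma_0$ therefore exceeds its loss in (A.1) by at most $2\xi/\gamma_0=\epsilon/2$. The total loss is at most $\epsilon$. □
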